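\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bmin}{\beta_{\min}}

\begin{document}

\title{Oscillations and chaos in games with an interior ESS can be induced by heterogeneous adaptation rates of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interior evolutionarily stable strategy (ESS) attracts all interior trajectories of the replicator dynamics, and heterogeneous adaptation rates have been proposed as a further stabilizing factor. We show that they can have the opposite effect. We consider well-mixed players who imitate by pairwise payoff comparison and differ only in how often they do so. Given finitely many adaptation rates that are not all equal, however close they are, we construct a matrix game with an interior ESS and an open set of initial states with two properties. The population oscillates forever at nearly full amplitude, and a strategy that makes up almost all of the ESS dies out. The same happens in a zero-sum game with an interior equilibrium. The game with an ESS can also be chosen so that the log-densities of some rare strategies iterate any prescribed continuous map of a cube into its interior, with an arbitrarily small error per step. In particular, the dynamics can be chaotic. For $n$ players starting from these states, heterogeneity cuts the lifetime of full coexistence from exponential in $n$ to $O(\log n)$. The games have many strategies and depend on the rates. If players also imitate less successful others, the construction uses strong selection.
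\end{abstract}

\section{Introduction}

The basic link between the statics and the dynamics of evolutionary games is that an interior ESS is globally stable under the replicator dynamics (Hofbauer et al., 1979; Zeeman, 1980). In the borderline case of a zero-sum game with an interior equilibrium, densities may oscillate, but no strategy is lost (Akin and Losert, 1984). In social applications, the replicator dynamics are usually derived from imitation of more successful players (Schlag, 1998). The derivation assumes that everybody revises his or her strategy at the same rate.

Masuda (2008) removed this assumption. He found that two unequal adaptation rates make the neutrally stable equilibrium of the zero-sum rock-scissors-paper (RSP) game locally asymptotically stable. In his simulations, heterogeneous rates also prolonged coexistence in finite populations. Dormancy, which likewise slows down part of a population, has similar effects on the RSP game (Chac\'on et al., 2026). These findings suggest a general principle, namely that heterogeneous rates add damping to whatever stability a game already has. The weakest form of this principle is that an interior ESS remains globally stable.

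Results for neighboring models point in the same direction. Games with an interior ESS are stable games, in which many dynamics converge globally (Hofbauer and Sandholm, 2009). Zusai (2018) showed that this stability survives heterogeneity of revision rules within a large class, but that class excludes imitation. Como et al.\ (2020) proved global convergence of imitation in populations divided into communities, for potential games and undirected connected community networks. The familiar sources of complex behavior lie elsewhere. Competitive systems and matrix games can reproduce arbitrary dynamics if the interactions are freely chosen (Smale, 1976; Andrade et al., 2021), and zero-sum games can show Hamiltonian chaos (Sato et al., 2002). Neither happens under the replicator dynamics when there is an interior ESS. An ESS can be destabilized by changing the law of selection (Friedman, 1991), but in Masuda's model each class of players, taken alone, obeys exactly the replicator dynamics.

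In this work, we show that even the weakest form of the principle is false, for every finite distribution of adaptation rates that is not concentrated on one value. An interior ESS does not prevent permanent oscillations or extinction, and it is compatible with the approximate realization of any prescribed dynamics. The result covers both the piecewise linear imitation rule that Masuda simulated and the smooth rules that he analyzed.

\section{Model}

\subsection{Replicator dynamics}

Consider a game with $m$ strategies and payoff matrix $A$. For densities $x_1,\ldots,x_m$, the payoffs are $f=Ax$, the mean payoff is $\bar f=x\cdot f$, and the replicator dynamics are $\dot x_i=x_i(f_i-\bar f)$ (Taylor and Jonker, 1978).

A point $p$ of the simplex is an interior equilibrium if all $p_i$ are positive and all entries of $Ap$ are equal. It is an interior ESS if, in addition, $z\cdot Az<0$ for all $z\ne0$ with $\sum_i z_i=0$. The game is zero-sum if $A^{\top}=-A$. For an interior equilibrium,
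\begin{equation}
\frac{d}{dt}\sum_i p_i\log x_i=-(x-p)\cdot A(x-p).
\label{eq:lyap}
\end{equation}
Hence an interior ESS attracts every interior trajectory. In a zero-sum game with an interior equilibrium, every interior trajectory stays away from the boundary.

\subsection{Extended replicator dynamics}

The population consists of classes $k=1,\ldots,K$ with proportions $w_k>0$ and adaptation rates $\beta_k>0$. For a vector $z=(z^1,\ldots,z^K)$, we write
\[
\bar z=\av{z}=\sum_k w_kz^k,\qquad \tilde z=\av{z/\beta},\qquad \|z\|=\av{|z|/\beta}.
\]
Products and functions of vectors are taken componentwise. We choose the unit of time so that $\av{1/\beta}=1$. Unless stated otherwise, the rates are not all equal, so that $\kappa=\bmin/\bar\beta<1$.

Let $x_i^k$ be the density of strategy $i$ within class $k$. A state is a collection $(x_i^k)$ of nonnegative numbers with $\sum_ix_i^k=1$. The pooled density of strategy $i$ is $\bar x_i$, and we set $f=A\bar x$ and $\bar f=\sum_i\bar x_if_i$. A player of class $k$ switches from strategy $j$ to strategy $i$ at rate $\beta_k\bar x_iG(f_i-f_j)$. This gives
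\begin{equation}
\dot x_i^k=\beta_k\left(a_i^k\bar x_i-b_ix_i^k\right),\quad
a_i^k=\sum_jG(f_i-f_j)x_j^k,\quad b_i=\sum_jG(f_j-f_i)\bar x_j .
\label{eq:model}
\end{equation}
We assume that $G$ is nonnegative and nondecreasing, and that $G(u)-G(-u)=u$. For $K=2$ and $w_1=w_2$, Eq.~\eqref{eq:model} is the model of Masuda (2008), up to the units of time and payoff. If all rates are equal, $\bar x$ obeys the replicator dynamics.

Write $u_\pm=\max(\pm u,0)$. Proportional imitation is the case $G(u)=u_+$. In general, $G$ is 1-Lipschitz and $0\le G(u)-u_+\le G(0)$. Multiplying $A$ by $\lambda>0$ is equivalent, after a change of the time unit, to replacing $G(u)$ by $G(\lambda u)/\lambda$. Therefore, by scaling up the payoffs we may assume that $G$ is as uniformly close to $u_+$ as we wish.

Because $\bar a_i-b_i=f_i-\bar f$, we have the exact relation
\begin{equation}
\frac{d}{dt}\log\tilde x_i=\chi_i\,(f_i-\bar f),\qquad
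\chi_i=\bar x_i/\tilde x_i\in[\bmin,\beta_{\max}].
\label{eq:exact}
\end{equation}
We call $x_i/\tilde x_i$ the \emph{profile} of strategy $i$. Along a given trajectory, Eq.~\eqref{eq:model} is a linear equation for the vector $x_i$, and we call its fundamental matrix the \emph{propagator} of $i$. Equation~\eqref{eq:exact} holds for every nonzero nonnegative solution of this linear equation.

\section{Main result}

\begin{theorem}
Fix $G$, the proportions $w_k$, and adaptation rates $\beta_k$ that are not all equal. Let $Q=[-1,1]^q$, let $\Phi:Q\to\operatorname{int}Q$ be continuous, and let $\varepsilon>0$. There are a payoff matrix $A$ with an interior ESS $p$ and a nonempty open set $U$ of states such that every solution of Eq.~\eqref{eq:model} starting in $U$ has the following properties.
\begin{enumerate}
\item[(i)] There are $r\ge3$ strategies whose pooled densities exceed $1-\varepsilon$ one after another, in a fixed cyclic order, forever. The duration of a cycle is bounded.
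\item[(ii)] A strategy $*$ with $p_*>1-\varepsilon$ dies out exponentially fast. All other pooled densities stay bounded away from zero.
\item[(iii)] Let $y=(\log(\bar x_\alpha/p_\alpha))_\alpha$, where $\alpha$ runs over $q$ designated strategies. There are times $0=t^{(0)}<t^{(1)}<\cdots$, with gaps between two positive constants, such that
\[
y(t^{(N)})\in Q,\qquad \left|y(t^{(N+1)})-\Phi\big(y(t^{(N)})\big)\right|<\varepsilon\qquad(N\ge0).
\]
\end{enumerate}
The times $t^{(N)}$ depend continuously on the initial state, and $U$ contains a continuous family of interior states parametrized by $y(0)\in\operatorname{int}Q$.

There is also a zero-sum game with an interior equilibrium $p$ for which (i) and (ii) hold on a nonempty open set of initial states.
\end{theorem}

The theorem implies chaos in the sense of coin tossing.

\begin{corollary}
For $G$, $w_k$, and $\beta_k$ as in the theorem, there is a game with an interior ESS and one designated strategy such that, for every infinite sequence of signs $s_0,s_1,\ldots$, some trajectory satisfies $s_N\,y(t^{(N)})\in[1/4,1/2]$ for all $N$.
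\end{corollary}

\begin{proof}
Take $q=1$, $\Phi(y)=0.9\cos4\pi y$, and $\varepsilon=0.1$. Suppose that a compact interval of initial values is mapped by $y(t^{(N)})$ onto $s_N[1/4,1/2]$. On this interval, the continuous function $y(t^{(N+1)})$ takes values below $-0.8$ and above $0.8$. It therefore maps a compact subinterval onto $s_{N+1}[1/4,1/2]$. These nested intervals have a common point.
\end{proof}

The game is built around a long ring of strategies, in which each strategy beats its predecessor and is neutral to the nonadjacent ones. A rare strategy grows at a rate proportional to $\bar\beta$ but declines at a rate proportional to $\bmin$, so heterogeneity damps the oscillation of the ring. However, this damping acts on each strategy only once per cycle, whereas each of the many takeovers in a cycle disturbs the profiles of all rare strategies. A rare predator-prey pair converts these disturbances into a small payoff signal, and the accumulated signal compensates for the damping. The ring then serves as a clock that drives further rare strategies.

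\section{Analysis of rare strategies}

In this section, we study three limiting systems. They are derived from Eq.~\eqref{eq:model} in Sec.~\ref{sec:ring}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{A neutral strategy during a takeover}

When one strategy replaces another under proportional imitation, the density of the loser in class $k$ is $e^{-\beta_ks}$, where $s$ measures the progress of the takeover. A rare strategy that earns the mean payoff recruits from the loser and loses players to the winner. It obeys
\begin{equation}
\frac{dz^k}{ds}=\beta_k\left(e^{-\beta_ks}\,\bar z-\varphi(s)z^k\right),\qquad \varphi(s)=\av{e^{-\beta s}}.
\label{eq:sweep}
\end{equation}
Let $P(s)$ be the fundamental matrix of this equation, with $P(0)=I$.

\begin{lemma}\label{lem:sweep}
We have $P(s)=P+O(e^{-\bmin s})$, where $P$ has positive entries, $\widetilde{Pz}=\tilde z$ for all $z$, and $\av{P\one}<1$.
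\end{lemma}

\begin{proof}
The coefficients of Eq.~\eqref{eq:sweep} are $O(e^{-\bmin s})$, the off-diagonal ones are positive, and $\tilde z$ is conserved. This proves everything except the last inequality. For that we use an analytic version of the comparison of renewal processes with decreasing failure rate (Brown, 1980).

Let $z=P(s)\one$, and use $\tau=\int_0^s\varphi\in[0,1)$ as time. For $\sigma\ge0$, put
\[
\psi(\tau,\sigma)=\av{\beta^{-1}(z-1)e^{-\beta\sigma}}/\varphi(\sigma),\qquad H=-\varphi'/\varphi .
\]
Then $\psi(0,\sigma)=\psi(\tau,0)=0$ and $\psi_\sigma(\tau,0)=1-\bar z$. Also $0<H\le\beta_{\max}$, and $H'<0$ because the rates are not all equal. Equation~\eqref{eq:sweep} gives
\[
(\partial_\tau-\partial_\sigma)\psi=-H(\sigma)\psi+\bar z\,\frac{\varphi(s+\sigma)}{\varphi(s)\varphi(\sigma)}-1 .
\]
Differentiating in $\sigma$, we obtain
\[
(\partial_\tau-\partial_\sigma+H(\sigma))\psi_\sigma
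=-H'(\sigma)\int_0^\sigma\psi_\sigma
+\bar z\,\frac{\varphi(s+\sigma)}{\varphi(s)\varphi(\sigma)}\left[H(\sigma)-H(s+\sigma)\right].
\]
The last term is a source that is positive for $s>0$. Integration along the lines $\tau+\sigma=\text{const}<1$ yields a linear Volterra equation with a nonnegative kernel, so $\psi_\sigma\ge0$ by iteration. Hence $1-\bar z$ is at least $e^{-\beta_{\max}}$ times the integral of the source from $(0,\tau)$ to $(\tau,0)$. This integral stays bounded away from zero as $\tau\to1$.
\end{proof}

In the coordinates $w_kz^k/\beta_k$, the matrix $P$ is positive and stochastic. There are therefore a positive profile $\pi=P\pi$ and a constant $\lambda_0<1$ such that
\begin{equation}
\|Pz-\pi\|\le\lambda_0\|z-\pi\|\quad\text{whenever }\tilde z=1 .
\label{eq:contract}
\end{equation}

\subsection{A predator-prey pair between takeovers}

Let $\xi_1$ and $\xi_2$ be positive vectors that represent a rare prey and a rare predator. For $\Omega>0$, consider
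\begin{equation}
\dot\xi_i^k=\beta_k\left[(u_i)_+\bar\xi_i-(u_i)_-\xi_i^k\right],\qquad
u_1=1-\bar\xi_2,\quad u_2=\Omega(\bar\xi_1-1).
\label{eq:pair}
\end{equation}
Put $V=V_1+V_2/\Omega$, where $V_i=\av{\beta^{-1}(\xi_i-1-\log\xi_i)}$. We write $P\xi=(P\xi_1,P\xi_2)$.

\begin{lemma}\label{lem:pair}
If $u(0)\ne0$, then $V$ decreases to zero and $\int_0^\infty(\bar\xi_1-1)\,dt$ converges. Both limits are locally uniform in such initial states. If $\Omega$ is large enough, the value $R$ of this integral for $\xi(0)=(P\one,P\one)$ is negative.
\end{lemma}

\begin{proof}
Let $E_i=(u_i)_+(\bar\xi_i\av{1/\xi_i}-1)$. The second factor is nonnegative, and it vanishes only if $\xi_i$ is a multiple of $\one$. Direct calculation gives
\begin{equation}
\frac{d}{dt}\av{\beta^{-1}\log\xi_i}=u_i+E_i,\qquad \dot V=-E_1-E_2/\Omega .
\label{eq:diss}
\end{equation}
Thus each solution stays in a compact subset of the positive orthant. Moreover,
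\[
\frac{d\bar\xi_i}{dt}=\bar\beta\bar\xi_i(u_i)_+-\av{\beta\xi_i}(u_i)_- .
\]
Hence $\dot u_1=-c_2u_2$ and $\dot u_2=c_1u_1$, where the $c_i(t)$ lie between two positive constants. If $u\neq0$, then $u$ rotates with an angular velocity between two positive constants, and $|u|$ changes by a bounded factor during a turn.

On the $\omega$-limit set, $E_1=0$. If that set contained a point with $u\ne0$, its orbit would contain an interval with $u_1<0$, immediately preceded and followed by intervals with $u_1>0$. At both ends of this interval, $\xi_1$ would be a multiple of $\one$. This is impossible, because the components of $\xi_1$ decay at different rates in between. Therefore $u\to0$.

Next, let $W=W_1+W_2/\Omega$ with $W_i=\bar\beta\bar\xi_i(u_i)_+^2+\av{\beta\xi_i}(u_i)_-^2$, a function of the type introduced by Smith (1984). We have $\dot W_i=2\dot u_i\,d\bar\xi_i/dt+O(|u|^3)$, and the leading terms cancel in $\dot W$. Thus $|\dot W|\le CW^{3/2}$, which gives $|u|\ge c/(1+t)$ and $\int_0^\infty|u|\,dt=\infty$.

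Suppose that $\lim V>0$. Since $\bar\xi_i\to1$, at the start of each late turn we have $\bar\xi_i\av{1/\xi_i}-1\ge c$ for at least one $i$. During the turn, $\xi$ changes by $o(1)$, and $\int(u_i)_+\ge c\int|u|$. So $V$ drops by at least $c\int|u|$ in each late turn, which is a contradiction. Hence $V\downarrow0$, locally uniformly by Dini's theorem. Equation~\eqref{eq:diss} gives $|\int_t^{t'}u_2|\le C\sqrt{V(t)}$ for $t'>t$ and $V(t)\le1$. The integral therefore also converges locally uniformly.

Finally, start from $(P\one,P\one)$ and put $\theta=\av{P\one}<1$. The constants below do not depend on $\Omega$. Initially $u_1>0>u_2$. Let $t_1$ be the first zero of $u_2$, and let $t_2>t_1$ be the first zero of $u_1$. Put $I_1=-\int_0^{t_1}u_2$ and $I_2=\int_{t_1}^{t_2}u_2$. Since $u_1<1$, we have $\bar\xi_1\le\theta e^{\bar\beta t}$, and so $I_1\ge c\Omega$. Furthermore,
\[
1=\bar\xi_2(t_2)=e^{\bar\beta I_2}\av{e^{-\beta I_1}P\one}\ge c\,e^{\bar\beta I_2-\bmin I_1},
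\]
so $I_2\le\kappa I_1+C$. On $[t_1,t_2]$, the increment of $\xi_2^k$ is $\beta_k/\bar\beta$ times that of $\bar\xi_2$. Hence $\xi_2^k(t_2)\ge\kappa(1-\theta)$, and Eq.~\eqref{eq:diss} gives
\[
\int_{t_2}^\infty u_2\le-\av{\beta^{-1}\log\xi_2(t_2)}\le C .
\]
Altogether, $\Omega R\le-(1-\kappa)I_1+C$, which is negative for large $\Omega$.
\end{proof}

We fix such an $\Omega$ from now on.

\subsection{Rare strategies driven by a clock}

The third system is a periodically forced Lotka--Volterra system in logarithmic coordinates,
\begin{equation}
\frac{dv}{d\sigma}=F(\sigma)+B(e^v-\one),\qquad B+B^\top\le0 .
\label{eq:forced}
\end{equation}
The sign condition on $B$ is what the ESS condition will require. The next lemma shows that it does not restrict the dynamics.

\begin{lemma}\label{lem:program}
Given $\Phi$ and $\varepsilon$, there are a matrix $B$ with $B+B^\top\le0$, a continuous function $F$ of period one, and a box $Q'=Q\times[-\varepsilon',\varepsilon']^{q'}$ with the following property. The time-one map of Eq.~\eqref{eq:forced} sends $Q'$ into its interior, and on $Q'$ its first $q$ coordinates differ from $\Phi(v_1,\ldots,v_q)$ by less than $\varepsilon$.
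\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is smaller than the distance from $\Phi(Q)$ to $\partial Q$. For a given $B$, call a map \emph{feasible} if it is a locally uniform limit of flow maps of Eq.~\eqref{eq:forced}, over arbitrary finite times and with piecewise constant $F$. Compositions and locally uniform limits of feasible maps are feasible.

Translations are feasible, by taking a large $F$ for a short time. Conjugating with the translation by $\log\lambda$ and passing to limits, we see that the flow of $dv/d\sigma=F+B(\lambda e^v)$ is feasible for all constant vectors $F$ and $\lambda\ge0$. These flows exist for all positive times because $\sum_\alpha\lambda_\alpha e^{v_\alpha}$ grows at most exponentially.

We use groups of coordinates $X$ and $Z$ of size $q$, a group $Y$, and copies $X',Y',Z'$. The first $q$ coordinates form $X$. With matrices $\Lambda,\Gamma$ and numbers $\zeta,\mu>0$ to be chosen, set
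\[
B_{YX}=\Lambda,\quad B_{ZY}=\Gamma/\zeta,\quad B_{XZ}=B_{XX'}=I,\quad B_{YY'}=\sqrt\mu\,I,\quad B_{ZZ'}=\sqrt\mu\,I .
\]
Complete these blocks antisymmetrically, put $-1$ on the diagonal of the primed groups, and set all other entries to zero. Then $B+B^\top\le0$. We use two operations.

\emph{Firing} a group $\mathcal G\in\{X,Y,Z\}$ with weight $\lambda>0$ is the map $v\mapsto v+\lambda B_{\cdot\mathcal G}\,e^{v_{\mathcal G}}$. It is feasible because $B_{\mathcal{GG}}=0$.

\emph{Resetting} is the limit as $\sigma\to\infty$ of the flow of $dv/d\sigma=B_{\cdot\mathcal S}(e^{v_{\mathcal S}}-\one)$, where $\mathcal S$ is the complement of $X$. Along this flow, $\sum_{\mathcal S}(e^{v_\alpha}-v_\alpha)$ decreases at rate $\sum(e^{v_\alpha}-1)^2$, the latter sum running over the primed coordinates. If these coordinates vanish identically, the equations for $Y'$ and $Z'$ force $v_Y=v_Z=0$. By LaSalle's principle, $v_{\mathcal S}\to0$ locally uniformly. Eliminating the primed coordinates from $B$ leaves an antisymmetric matrix minus $\operatorname{diag}(I,\mu I,\mu I)$. Hence $B_{\mathcal{SS}}$ is invertible, and
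\begin{equation}
B_{XX}-B_{X\mathcal S}B_{\mathcal{SS}}^{-1}B_{\mathcal SX}=-I+O(1/\mu).
\label{eq:schur}
\end{equation}
Resetting is thus the feasible map $v\mapsto v-B_{\cdot\mathcal S}B_{\mathcal{SS}}^{-1}v_{\mathcal S}$.

Let $\Pi$ be the following composition: fire $X$, $Y$, $Z$, $X$ in this order with weights $1,\zeta,1,1$, then reset, and then add $6$ to each coordinate in $X$. Start from $v_X=y\in Q$ and $v_{\mathcal S}=0$. After the second firing,
\[
v_Z=\vartheta(y):=\Gamma\exp(\Lambda e^y)-e^y .
\]
After the third firing, $v_X=y+e^{\vartheta(y)}+O(\zeta)$. The four firings and the reset together add a vector $B\nu$ to $v$, where
\[
\nu_X=e^y+\exp\big(y+e^{\vartheta(y)}\big)+O(\zeta),\qquad (B\nu)_{\mathcal S}=0 .
\]
By Eq.~\eqref{eq:schur}, the $X$ part of $\Pi(y,0)$ is
\[
y+6-e^y-\exp\big(y+e^{\vartheta(y)}\big)+O(\zeta)+O(1/\mu).
\]
The main term equals $\Phi(y)$ if $\vartheta(y)=\log[\log(6+y-e^y-\Phi(y))-y]$. This function is continuous on $Q$, because $6+y-e^y-\Phi(y)\ge6-e>e$. By the Stone--Weierstrass theorem, we can approximate it uniformly by a choice of $\Lambda$ and $\Gamma$. We then take $\zeta$ small and $\mu$ large.

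The $\mathcal S$ part of $\Pi$ is identically zero, so $\Pi$ has the required properties for small $\varepsilon'$. So does any sufficiently close flow map. A small change of $F$ in $L^1$ makes it continuous and periodic, and multiplying $F$ and $B$ by the period makes the period one.
\end{proof}

\section{Analysis of the cyclic game}\label{sec:ring}

\subsection{Payoff matrix}

Let $d_j$ be the sequence of period three with $d_0=d_1=1$ and $d_2=\kappa/2$. For a positive sequence $T_j$ of period three, put
\begin{equation}
S_j=\bar\beta d_jT_{j-1}-\bmin d_{j+1}T_{j+1}.
\label{eq:S}
\end{equation}
In $S_0+S_1+S_2$, the coefficient of $T_0$ is $\bar\beta-\bmin>0$, and that of $T_1$ is $-\bmin/2<0$. We can therefore fix the $T_j$ so that
\[
S_0+S_1+S_2=0,\qquad T_0+T_1+T_2=3 .
\]
Put $S_*=1$, and let $S$ be the maximum of all $|S_j|$, including $S_*$. Take $B$, $F$, and $Q'$ from Lemma~\ref{lem:program}.

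Choose a small $\rho>0$, and then $\eta>0$ much smaller than $\rho$. How small they must be depends only on the data fixed so far and is specified in Sec.~\ref{sub:cycle}. By Lemma~\ref{lem:pair} and continuous dependence, we can next choose a small $\delta$, then a large $\omega$, and then a small $\gamma$, all positive, with the following property.
\begin{quote}
(P) Let $V(\xi)\le\delta$. Solve Eq.~\eqref{eq:pair} from $P\xi$, with any continuous function of absolute value at most $2S\gamma$ added to $u_1$. Then, at all times $\sigma\in[\frac12\omega\min T_j,\,2\omega\max T_j]$,
\[
V\le\delta/4,\qquad \Big|R^{-1}\int_0^\sigma(\bar\xi_1-1)-1\Big|\le\eta/2 .
\]
These solutions are uniformly bounded up to time $2\omega\max T_j$.
\end{quote}

The last parameter is a large multiple $J$ of three. Put
\begin{equation}
r=J^4,\qquad D=\sqrt{r\bar\pi\gamma|R|},\qquad \Theta=\bar\pi JD .
\label{eq:scales}
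\end{equation}
Thus $r$ is of order $D^2$, and $\Theta$ is of order $D^{3/2}$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ and are uniform in the states and indices considered. By scaling the final payoff matrix, we may assume that $0\le G(u)-u_+\le D^{-4}$.

The strategies are the ring strategies $j\in\mathbb Z/r\mathbb Z$, a prey $g$, a predator $h$, the strategy $*$, and one \emph{driven} strategy $\alpha$ for each coordinate of Eq.~\eqref{eq:forced}. Define $p$ by
\[
p_j=D^{-3},\qquad p_g=p_\alpha=1/D,\qquad p_h=1/(\Omega D),
\]
with the remaining mass $p_*=1-O(1/D)$ on $*$. Define a matrix $M$ by
\[
M_{j,j-1}=d_j,\quad M_{hg}=\omega\Omega,\quad M_{jg}=\frac{\gamma\omega S_j}{D},\quad M_{*g}=\frac{\gamma\omega S_*}{D},\quad M_{\alpha j}=\frac{F_\alpha(j/J)}{\Theta},
\]
completed antisymmetrically, by $M_{\alpha\alpha'}=DB_{\alpha\alpha'}/\Theta$, and by zeros elsewhere. The payoff matrix is
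\[
A=(I-\one p^\top)(M-D^{-4}I)(I-p\one^\top).
\]
We have $Ap=0$, and $z\cdot Az\le-D^{-4}z\cdot z$ whenever $\sum_iz_i=0$. Hence $p$ is an interior ESS. If we omit the driven strategies and the term $D^{-4}I$, then $A$ is antisymmetric and $p$ is an interior equilibrium. The analysis below applies to both games.

Only payoff differences enter Eq.~\eqref{eq:model}, so we may use $f=(M-D^{-4}I)(\bar x-p)$. Introduce
\[
\xi_1=x_g/p_g,\quad \xi_2=x_h/p_h,\quad v_\alpha=\log(\bar x_\alpha/p_\alpha),\quad L_j=-D^{-1}\log\tilde x_j .
\]
We call $L_j$ the \emph{depth} of $j$, and we allow $L_*=\infty$. As long as $\xi$ and $e^v$ are bounded,
\begin{equation}
\begin{aligned}
f_j&=d_j\bar x_{j-1}-d_{j+1}\bar x_{j+1}+\gamma\omega D^{-2}S_j(\bar\xi_1-1)+O(D^{-5/2}),\\
f_*&=\gamma\omega D^{-2}S_*(\bar\xi_1-1)+O(D^{-4}),\\
f_g&=\omega D^{-1}\Big[u_1-\gamma\sum\nolimits_iS_i(\bar x_i-p_i)\Big]+O(D^{-4}),\\
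f_h&=\omega D^{-1}u_2+O(D^{-4}),\\
f_\alpha&=\Theta^{-1}\Big[\sum\nolimits_jF_\alpha(j/J)\bar x_j+\big(B(e^v-\one)\big)_\alpha+O(1/D)\Big].
\end{aligned}
\label{eq:payoffs}
\end{equation}
Here and below, sums containing $S_i$ run over the ring and $*$. The nearest-neighbor terms cancel in the mean payoff, so $\bar f=O(D^{-2})$. Using Eq.~\eqref{eq:exact} for $g$ and $h$, we obtain more precisely
\begin{equation}
\bar f=\gamma\omega D^{-2}(\bar\xi_1-1)\sum_iS_i\bar x_i+\frac{d}{dt}(\tilde x_g+\tilde x_h)+O(D^{-5/2}).
\label{eq:mean}
\end{equation}

\subsection{One takeover}

Phase $l$ starts at a time $t_l$ at which strategy $l$ is about to replace strategy $l-1$. It ends at the first later time $t_{l+1}$ at which $\bar x_{l+1}=D^{-2}$. Put
\[
\tau_l=\frac{t_{l+1}-t_l}{D},\qquad R_l=\frac{\omega}{D}\int_{t_l}^{t_{l+1}}(\bar\xi_1-1)\,dt .
\]
Let $c_0=\frac12\min(1,\bmin\min d_j\min T_j)$. Let $C_0-1$ bound the solutions of Eq.~\eqref{eq:forced} that start in $Q'$, for $0\le\sigma\le1$. We assume that at time $t_l$
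\begin{equation}
\begin{gathered}
\tfrac12\le D^2\bar x_l\le2,\qquad \tfrac23T_l\le \frac{L_{l+1}}{\bar\beta d_{l+1}}\le\tfrac32T_l,\qquad V(\xi)\le\delta,\qquad |v|\le C_0,\\
L_j\ge c_0\quad\text{for $j=*$ and all ring strategies $j\ne l-1,l$.}
\end{gathered}
\tag{H}
\end{equation}

\begin{lemma}\label{lem:phase}
Under (H), for large $J$, there is a time $t_l'=t_l+O(\log D)$ such that the following hold.
\begin{enumerate}
\item[(a)] $\tau_l=L_{l+1}(t_l)/(\bar\beta d_{l+1})+o(1)$ and $L_{l-1}(t_{l+1})=\bmin d_l\tau_l+o(1)$. The depths $L_j$ with $j\ne l-1,l,l+1$ change by $o(1)$. The density $\bar x_{l+1}$ has a positive derivative at $t_{l+1}$.
\item[(b)] For $t\in[t_l',t_{l+1}]$, we have $\bar x_l=1-O(1/D)$. The propagator from $t_l$ to $t$ is $P+O(D^{-1/2})$ for $*$, for the driven strategies, and for the ring strategies other than $l-2,\ldots,l+1$.
\item[(c)] $\xi$ and $e^v$ stay bounded, $V(\xi(t_{l+1}))\le\delta/2$, and $|R_l/R-1|\le\eta$.
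\end{enumerate}
\end{lemma}

\begin{proof}
We follow the solution until $\bar x_{l+1}=D^{-2}$ or one of the provisional bounds
\[
t-t_l<2DT_l,\qquad |\xi|+|e^v|<C_1,\qquad L_j>c_0/2\quad(j\ne l-1,l,l+1)
\]
fails, where $C_1$ is a large constant. Up to that time, all payoffs are bounded, and Eq.~\eqref{eq:payoffs} gives
\begin{equation}
\begin{gathered}
f_{l-1}=-d_l\bar x_l+O(D^{-2}),\qquad f_l=d_l\bar x_{l-1}+O(D^{-2}),\\
\sum_{i\ne l-1,l}\bar x_i=O(1/D),\qquad \sum_{i\ne l-1,l}|f_i|\bar x_i=O(D^{-2}).
\end{gathered}
\label{eq:basic}
\end{equation}

\emph{The loser.} Put $s=d_l\int_{t_l}^t\bar x_l$. By Eq.~\eqref{eq:basic}, $a_{l-1}^k=O(D^{-2})$ and $b_{l-1}=\dot s+O(D^{-2})$. Hence $\bar x_{l-1}=O(e^{-\bmin s})$. Since $x_{l-1}^k(t_l)=1-O(1/D)$, variation of constants gives
\begin{equation}
x_{l-1}^k=e^{-\beta_ks}+O(D^{-1}e^{-\bmin s}).
\label{eq:loser}
\end{equation}

\emph{The winner.} We have $\tilde x_{l-1}+\tilde x_l=1-O(1/D)$. By Eq.~\eqref{eq:exact}, $\log\tilde x_l$ grows at a rate of at least $c$ whenever $\tilde x_l\le1/2$. So $\tilde x_l$ reaches $1/2$ within time $O(\log D)$ and stays above it, and from then on $\dot s\ge c$. Let $t_l'=t_l+O(\log D)$ be the time at which $e^{-\bmin s}=D^{-2}$. For $t\ge t_l'$,
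\begin{equation}
\bar x_{l-1}=O(D^{-2}),\quad f_l=O(D^{-2}),\quad x_l^k=1-O(1/D),
\label{eq:late}
\end{equation}
and $s=d_l(t-t_l)+O(\log D)$. Equation~\eqref{eq:loser} then gives
\[
\log\tilde x_{l-1}=-\bmin d_l(t-t_l)+O(\log D).
\]

\emph{The next invader.} Before $t_l'$, every $\log\tilde x_i$ changes by $O(\log D)$. After $t_l'$, we have $a_{l+1}^k=d_{l+1}+O(1/D)$ and $b_{l+1}=O(1/D)$. Thus
\[
\frac{d}{dt}\log\bar x_{l+1}=\bar\beta d_{l+1}+O(1/D).
\]
For $j\ne l-1,l,l+1$, we have $f_j=O(1/D)$ after $t_l'$, so $L_j$ changes by $O(D^{-1}\log D)$ in total.

\emph{Nearly neutral strategies.} For any strategy $i$, Eq.~\eqref{eq:basic} gives
\[
a_i^k=\dot s\,x_{l-1}^k+O(|f_i|+D^{-2}),\qquad b_i=\dot s\,\bar x_{l-1}+O(|f_i|+D^{-2}).
\]
By Eq.~\eqref{eq:loser}, these coefficients differ in $L^1$ from those of Eq.~\eqref{eq:sweep}, written in time $t$, by $O(1/D+\int|f_i|)$. The latter coefficients have bounded integrals. By Gronwall's inequality, the propagator of $i$ is $P(s)+O(1/D+\int|f_i|)$, provided that $\int|f_i|$ is bounded. The strategies listed in (b) have $f_i=O(D^{-3/2})$, which gives the stated estimate.

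\emph{The pair.} Since $f_g$ and $f_h$ are $O(1/D)$, the same argument gives $\xi=P(s)\xi(t_l)+o(1)$ up to time $t_l'$. Afterwards, Eqs.~\eqref{eq:basic} and \eqref{eq:late} give
\[
a_i^k=(f_i)_++O(D^{-2}),\qquad b_i=(f_i)_-+O(D^{-2})\qquad(i=g,h).
\]
In the time $\omega(t-t_l')/D$, the vector $\xi$ therefore stays within $o(1)$ of one of the solutions described in (P).

These estimates bound $\xi$ and $e^v$ by constants independent of $C_1$, up to $o(1)$. They keep the depths above $c_0-o(1)$, and they show that $\bar x_{l+1}$ reaches $D^{-2}$ within time $(\frac32T_l+o(1))D$. Hence no provisional bound fails first if $C_1$ is large. Statements (a) and (b) follow, and (c) follows from (P).
\end{proof}

\subsection{One cycle}\label{sub:cycle}

Represent the ring strategies other than $l-1$ and $l$ by the integers $l+1\le j\le l+r-2$. We measure the deviation of their depths from the intended values by
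\[
\Delta_j(l)=\frac{L_j(t_l)+S_j(j-l)/r-\bar\beta d_jT_{j-1}}{\bar\beta d_jd_{j+1}} .
\]
By Eq.~\eqref{eq:S}, if $\Delta_j(l)=0$, then $L_j(t_l)$ lies between $\bmin d_{j+1}T_{j+1}$ and $\bar\beta d_jT_{j-1}$. We take $\rho$ so small that the bounds $|\Delta_j(l)|\le2\rho$ imply the conditions on the ring depths in (H).

Set $t_0=0$, and let $U$ be the set of states that satisfy
\begin{gather*}
\tfrac12<D^2\bar x_0<2,\qquad L_*>1,\qquad |\Delta_j(0)|<\rho\quad(1\le j\le r-2),\\
V(\xi)<\delta,\qquad v\in\operatorname{int}Q',\qquad \|x_\alpha/\tilde x_\alpha-\pi\|<D^{-1/4}\quad\text{for all }\alpha .
\end{gather*}
This set is open in the state space. It contains interior states, because we can prescribe all vectors $x_i$ with $i\ne-1$ and give the remaining mass to strategy $-1$. Taking $x_\alpha=p_\alpha e^{v_\alpha}\pi/\bar\pi$ with $v=(y,0)$ gives the continuous family in the theorem.

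We show by induction that a solution starting in $U$ satisfies (H) at $t_0,\ldots,t_r$. In the following three steps, only phases that started from (H) are used, and the conclusions give (H) at the start of the next phase. The conditions on $\bar x_l$ and $V$ follow from the definition of $t_l$ and from Lemma~\ref{lem:phase}(c).

\emph{Step 1: accumulation of depth.} Call phase $l$ \emph{distant} for a ring strategy $j$ if $l\not\equiv j-2,\ldots,j+2\pmod r$. Every phase is distant for $*$. In a distant phase, the ring neighbors of $j$ are exponentially rare. Equations~\eqref{eq:exact}, \eqref{eq:payoffs}, and \eqref{eq:mean} give
\[
\frac{d}{dt}\log\tilde x_j=\chi_j\Big[\frac{\gamma\omega}{D^2}\Big(S_j-\sum_iS_i\bar x_i\Big)(\bar\xi_1-1)-\frac{d}{dt}(\tilde x_g+\tilde x_h)+O(D^{-5/2})\Big].
\]
The bracket is $O(D^{-2})$. Consider $N\le r$ consecutive distant phases, which last $O(D^3)$ in total. By Eq.~\eqref{eq:contract} and Lemma~\ref{lem:phase}(b), after the first $O(\log D)$ of them we have, on each interval $[t_l',t_{l+1}]$,
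\[
\chi_j=\bar\pi+O(D^{-1/2}),\qquad \sum_iS_i\bar x_i=S_l+O(1/D).
\]
The excluded times have total length $O(D^2\log D)$. We may therefore replace $\chi_j$ by $\bar\pi$ and $\sum_iS_i\bar x_i$ by $S_l$ throughout, at a cost of $O(D^{1/2})$ in the integral. The term with $\tilde x_g+\tilde x_h$ then integrates to $O(1/D)$. Thus $\log\tilde x_j$ changes by
\[
\frac{\bar\pi\gamma}{D}\sum_l(S_j-S_l)R_l+O(D^{1/2}).
\]
By Eq.~\eqref{eq:scales}, $\bar\pi\gamma R/D=-D/r$. The partial sums of the $S_l$ are bounded, and $|R_l/R-1|\le\eta$. Hence
\begin{equation}
\Big|(\text{change of }L_j)-S_j\frac Nr\Big|\le2S\eta+o(1).
\label{eq:drift}
\end{equation}
For small $\eta$, it follows that $L_*$ stays above $1/2\ge c_0$ and gains at least $1/2$ in $r$ phases. The same argument applies to every nonnegative solution $z$ of the linear equation of strategy $*$. Once all $r$ phases are completed, it gives
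\begin{equation}
\tilde z(t_r)\le e^{-D/2}\,\tilde z(0).
\label{eq:extinct}
\end{equation}

\emph{Step 2: contraction of the deviations.} Fix an integer $j$. Apart from a bounded number of phases, which are covered by Lemma~\ref{lem:phase}(a), all phases during which $\Delta_j$ is defined are distant for $j$. By Eq.~\eqref{eq:drift}, $\Delta_j(l)$ therefore differs from its first value by at most $C_2\eta$, where $C_2$ depends only on the rates, the $d_j$, and the $T_j$.

In phase $l$, the index $l+1$ leaves the list and the index $l-1+r$ enters it. Lemma~\ref{lem:phase}(a), Eq.~\eqref{eq:S}, and $d_{l+2}=d_{l-1}$ give
\[
\tau_l=T_l+d_{l+2}\Delta_{l+1}(l)+o(1),\qquad
\Delta_{l-1+r}(l+1)=\kappa\,\Delta_{l+1}(l)+o(1).
\]
We take $\eta$ so small that $3C_2\eta\le(1-\kappa)\rho/2$. By induction,
\begin{equation}
|\Delta_j|\le\rho+C_2\eta\quad(j\le r-2),\qquad |\Delta_j|\le\frac{1+\kappa}{2}\,\rho\quad(j\ge r-1).
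\label{eq:dev}
\end{equation}
In particular, the conditions on the ring depths in (H) persist, and $|\tau_l-T_l|\le3\rho$.

\emph{Step 3: the driven strategies.} By Eq.~\eqref{eq:contract} and Lemma~\ref{lem:phase}(b), the profile of each driven strategy is within $\frac12(1+\lambda_0)D^{-1/4}$ of $\pi$ on each interval $[t_l',t_{l+1}]$. Put $\hat v_\alpha=\log(\bar\pi\tilde x_\alpha/p_\alpha)$. On these intervals and at time zero, $\hat v=v+o(1)$ and $\chi_\alpha=\bar\pi+o(1)$.

Consider a block of $J$ phases that starts at $t_{NJ}$ with $v\in Q'$, and put $\sigma=(t-t_{NJ})/(JD)$. Since $\bar f=o(1/\Theta)$, Eqs.~\eqref{eq:exact} and \eqref{eq:payoffs} give
\[
\frac{d\hat v}{d\sigma}=F(l/J)+B(e^{\hat v}-\one)+o(1)\qquad\text{on }[t_l',t_{l+1}].
\]
The remaining values of $\sigma$ have measure $o(1)$, and $d\hat v/d\sigma$ is bounded there. Because the $T_l$ have mean one and $|\tau_l-T_l|\le3\rho$, we have $|\sigma-(l/J-N)|\le3\rho+o(1)$ during phase $l$.

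The function $F$ is uniformly continuous. By Gronwall's inequality, $\hat v$ follows the solution of Eq.~\eqref{eq:forced} through one period with any prescribed accuracy, if $\rho$ is small and $J$ is large. The required size of $\rho$ depends only on $B$, $F$, $Q'$, and the accuracy. By Lemma~\ref{lem:program}, we may thus arrange three things. First, $|v(t_l)|\le C_0$ throughout the block. Second, $v(t_{(N+1)J})$ lies in a fixed compact subset of $\operatorname{int}Q'$. Third, the first $q$ coordinates $y$ of $v$ satisfy
\begin{equation}
\left|y(t_{(N+1)J})-\Phi(y(t_{NJ}))\right|<\varepsilon .
\label{eq:emulate}
\end{equation}
This completes the induction.

\begin{proof}[Proof of the theorem]
At time $t_r$, we have $\bar x_0=D^{-2}$, $L_*\ge3/2$, and $V\le\delta/2$. All indices in the list are at least $r+1$, so the second bound in Eq.~\eqref{eq:dev} applies. Since $J$ divides $r$, Step~3 gives the conditions on the driven strategies with a margin. Hence \emph{every solution starting in $U$ lies at time $t_r$ in a fixed compact set $U_0\subset U$}, and $t_r$ lies between two positive constants. The argument can therefore be repeated indefinitely.

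Property (i) follows from Lemma~\ref{lem:phase}(b). Property (ii) follows from $p_*=1-O(1/D)$, Eq.~\eqref{eq:extinct}, and the fact that all other pooled densities are positive on $U_0$. Property (iii) is Eq.~\eqref{eq:emulate} with $t^{(N)}=t_{NJ}$. The times $t_l$ are transversal first crossings by Lemma~\ref{lem:phase}(a), so they depend continuously on the initial state. For the zero-sum game, Step~3 is omitted.
\end{proof}

\section{Finite populations}

Consider $n$ players, with class proportions that tend to $w_k$ as $n\to\infty$. Each player of class $k$ switches from $j$ to $i$ at rate $\beta_k\bar x_iG(f_i-f_j)$, where $\bar x$ is now the empirical density. There is no mutation.

\begin{corollary}
Take a game with an interior ESS as constructed above, and let the initial states converge to an interior state in $U$ as $n\to\infty$. There are $c,C>0$ such that the following hold with probability tending to one.
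\begin{enumerate}
\item[(a)] If all adaptation rates are replaced by a common value, every strategy survives until time $e^{cn}$.
\item[(b)] With the given unequal rates, strategy $*$ is extinct by time $C\log n$, while the ring keeps cycling until time $e^{cn}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the standard approximation of density-dependent Markov chains with Lipschitz rates (Bena\"{\i}m and Weibull, 2003; Darling and Norris, 2008). For all $T,\delta'>0$, there is $c'>0$ such that, for large $n$ and every initial state, the process stays within $\delta'$ of the solution of Eq.~\eqref{eq:model} on $[0,T]$ with probability at least $1-e^{-c'n}$.

For (a), choose a superlevel set of $\sum_ip_i\log\bar x_i$ that contains the limiting initial state in its interior. This set is compact and does not meet the boundary of the simplex. By Eq.~\eqref{eq:lyap}, it is forward invariant, and the time-one map sends it into its interior. Applying the approximation $e^{c'n/2}$ times proves (a).

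For (b), choose $\delta'$ so that the closed $\delta'$-neighborhood of $U_0$ lies in $U$. We apply the approximation once per cycle and restart the deterministic solution from the current state at each return time. With probability tending to one, the first $e^{c'n/2}$ cycles are all followed within $\delta'$.

Condition on the state at the start of a cycle. Let $z^k(t)$ be the expectation of $x_*^k(t)$ multiplied by the indicator that the approximation has held so far in this cycle. Then
\[
\dot z^k\le\beta_k\left[(a_*^k+C\delta')\bar z-(b_*-C\delta')z^k\right],
\]
where $a_*^k$ and $b_*$ are evaluated along the deterministic solution. This linear system is cooperative. By comparison and Eq.~\eqref{eq:extinct}, $\tilde z$ is at least halved in one cycle if $\delta'$ is small. After $2\log_2n$ cycles, the expected number of players of $*$, on the event that the approximation has held throughout, is $O(1/n)$. Markov's inequality completes the proof.
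\end{proof}

\section{Discussion}

\subsection{Summary of the results}

The global stability of an interior ESS under imitation depends on the assumption that all players adapt at the same rate. For the model in Eq.~\eqref{eq:model}, the pooled densities converge to the interior ESS from all interior states in all games that have one if and only if the rates are equal. With unequal rates, there are such games in which the population oscillates forever, loses the main strategy of the ESS, and approximately iterates a prescribed map. In large finite populations playing these games, heterogeneity can destroy a coexistence that would otherwise last for an exponentially long time.

\subsection{Linear analysis does not detect the oscillations}

Let $G$ be differentiable with $G(0)>0$, and let $p$ be an interior ESS. Linearizing Eq.~\eqref{eq:model} with $x_i^k=p_i+z_i^k$ gives
\[
\beta_k^{-1}\dot z_i^k=G(0)(\bar z_i-z_i^k)+p_i\left[(A\bar z)_i-p\cdot A\bar z\right].
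\]
For $z\ne0$, it follows that
\[
\frac12\frac{d}{dt}\sum_i\frac{\av{z_i^2/\beta}}{p_i}
=\bar z\cdot A\bar z-G(0)\sum_i\frac{\av{(z_i-\bar z_i)^2}}{p_i}<0 .
\]
The ESS is thus locally asymptotically stable for all adaptation rates. In the games constructed here, it coexists with a second attracting set far away from it.

\subsection{The constructed games are large}

Our results do not contradict those of Masuda (2008) for games with three strategies. The mechanism relies on a long ring, and the number of strategies that we use is large and depends on the rates. The ring strategies also pass through very low densities, so the statement on finite populations concerns very large $n$. For proportional imitation, the scale of the payoffs is irrelevant, but for $G(0)>0$ our payoffs are large compared with $G(0)$. The map $\Phi$ is realized by rare strategies and only up to an error in each step, and we do not claim a conjugacy. We do not know the smallest number of strategies for which heterogeneous rates can destroy the global stability of an interior ESS.

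\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akin, E., Losert, V., 1984. Evolutionary dynamics of zero-sum games. J. Math. Biol. 20, 231--258.

Andrade, G.P., Frongillo, R., Piliouras, G., 2021. Learning in matrix games can be arbitrarily complex. Proc. 34th Conference on Learning Theory.

Bena\"{\i}m, M., Weibull, J.W., 2003. Deterministic approximation of stochastic evolution in games. Econometrica 71, 873--903.

Brown, M., 1980. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. Ann. Probab. 8, 227--240.

Chac\'on, J., Gonz\'alez-Casanova, A., Nu\~nez, I., Pe\~na-Miller, R., P\'erez, J.L., Yang, J., 2026. Dormancy stabilizes non-transitive competitive dynamics. arXiv:2608.17179.

Como, G., Fagnani, F., Zino, L., 2020. Imitation dynamics in population games on community networks. arXiv:2009.10020.

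Darling, R.W.R., Norris, J.R., 2008. Differential equation approximations for Markov chains. Probab. Surv. 5, 37--79.

Friedman, D., 1991. Evolutionary games in economics. Econometrica 59, 637--666.

Hofbauer, J., Sandholm, W.H., 2009. Stable games and their dynamics. J. Econ. Theory 144, 1665--1693.

Hofbauer, J., Schuster, P., Sigmund, K., 1979. A note on evolutionary stable strategies and game dynamics. J. Theor. Biol. 81, 609--612.

Masuda, N., 2008. Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players. J. Theor. Biol. 251, 181--189. arXiv:0803.1023.

Sato, Y., Akiyama, E., Farmer, J.D., 2002. Chaos in learning a simple two-person game. Proc. Natl. Acad. Sci. USA 99, 4748--4751.

Schlag, K.H., 1998. Why imitate, and if so, how? J. Econ. Theory 78, 130--156.

Smale, S., 1976. On the differential equations of species in competition. J. Math. Biol. 3, 5--7.

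Smith, M.J., 1984. The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. Transp. Sci. 18, 245--252.

Taylor, P.D., Jonker, L.B., 1978. Evolutionarily stable strategies and game dynamics. Math. Biosci. 40, 145--156.

Zeeman, E.C., 1980. Population dynamics from game theory. Lecture Notes in Mathematics 819, 471--497.

Zusai, D., 2018. Gains in evolutionary dynamics: a unifying and intuitive approach to linking static and dynamic stability. arXiv:1805.04898.

\endgroup
\end{document}
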